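# The Value of Predictions in Self-Adjusting Skip List Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-augmented skip list networks (Dallot et al., 2025) take their node heights from a predictor and are measured against the best static network. We ask how much predictions are worth once the network may adjust to the requests it sees. The node set is fixed, every hop and every new link costs one, and the benchmark is the best *sequence* of networks chosen with full knowledge of the requests.

We give a randomized, centrally coordinated algorithm that uses no predictions and is $O(\log\log n)$-competitive against an oblivious adversary, up to an additive $O(n\log\log n)$. We also prove that every online algorithm has competitive ratio $\Omega(\alpha(n))$, where $\alpha$ is the inverse Ackermann function. Dynamic optimality is therefore false for skip list networks. With untrusted predictions, we obtain $O(1)$-consistency and $O(\log\log n)$-robustness in the same model.

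## 1 Introduction

A skip list network (SLN) is an overlay whose topology is determined by one number per node, its height. Dallot, Caldeira, Pourdamghani, Goussevskaia and Schmid [7] propose to obtain the heights from a predictor. Their algorithm LASLiN is as good as the predicted network, and it is always within a factor $O(\log^2 n)$ of the best static one. They motivate predictions by showing that a low-degree overlay which ignores the demand can lose a factor $\Omega(\log n/\log\log n)$.

An overlay without predictions can still observe its demand and adapt. Moreover, when traffic changes, the best static network is a weak benchmark. The value of predictions is therefore measured by the gap between the best online and the best offline sequence of networks. To our knowledge, only the trivial bounds $\Omega(1)$ and $O(\log n)$ on this gap have been published.

This question contains the dynamic optimality problem for binary search trees, since the routes for $(0,x)$ and $(x,n)$ together visit the search path of $x$ in the Cartesian tree of the heights. However, search tree lower bounds fail for general requests. An SLN can link arbitrarily many nodes to one hub and then serve $\Theta(n^2)$ different pairs in two hops. An online algorithm has to discover such hubs and pay for every link it moves.

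### 1.1 Our Setup

**Network and Demand.** The demand is a sequence of pairs over a fixed node set. Each pair is routed greedily by id, as in [7].

**Overlay Algorithms.** An algorithm may change heights at each request. It pays for hops and new links, as is common for self-adjusting networks [9, 14]. We do not charge for coordination messages, and we do not give a distributed implementation.

**Prediction Model.** A learning-augmented algorithm also receives an untrusted height assignment with each request.

### 1.2 Contributions

Our first contribution is WEAVE, an online algorithm without predictions that is $O(\log\log n)$-competitive against offline networks of arbitrary degree (Theorem 1). This is the ratio that Tango trees [8] achieve for search trees. WEAVE may itself use large degrees. Against offline networks of polylogarithmic depth, a variant has the same ratio with polylogarithmic degrees (Theorem 2).

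Our second contribution is a lower bound of $\Omega(\alpha(n))$ for all randomized online algorithms, even against offline networks of logarithmic depth (Theorem 3).

Our third contribution is an algorithm that is $O(1)$-consistent and $O(\log\log n)$-robust against the dynamic optimum (Theorem 4). Perfect predictions are thus worth an unbounded factor, but at most $O(\log\log n)$. The exact order remains open.

## 2 Model and Metrics

The nodes are $0,\dots,n$, and the nodes $1,\dots,n-1$ are *inner*. Intervals $[a,b]$ and $[c,d]$ *cross* if $a<c<b<d$.

**Definition 1 (Network).** A network is given by distinct real heights, with $0$ and $n$ the two highest nodes. It has the link $[u,v]$ if every node strictly between $u$ and $v$ is lower than both. Its *depth* is the largest number of links containing a common unit interval. Degrees are at most twice the depth.

A route always moves to the neighbor closest to the destination without passing it. We use three standard facts about Cartesian trees and triangulations (see [15] for the correspondence).

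- **(F1)** Networks are exactly the triangulations of the convex polygon $0,\dots,n$. The links determine the highest node $\mathrm{top}(S)$ of every interval $S$ of inner nodes.
- **(F2)** The route between $u<v$ visits exactly the nodes $x\in[u,v]$ that are highest in $[u,x]$ or in $[x,v]$. It is a shortest increasing path.
- **(F3)** A *flip* exchanges the diagonals of a quadrilateral $a<b<c<d$. It changes nearest higher nodes only for $b$ and $c$, and it changes $\mathrm{top}(S)$ only from one of $b,c$ to the other. If one network has $k$ links that another lacks, they are at most $2k$ flips apart: flip both to a fan in each region bounded by common links.

**Definition 2 (Cost).** The initial network $N_0$ is fixed. On request $(u_t,v_t)$, with $u_t\ne v_t$, an algorithm chooses $N_t$ and pays $|N_t\setminus N_{t-1}|$ plus the route length in $N_t$. $\mathrm{OPT}$ is the minimum offline cost, and $\mathrm{OPT}_H$ is the minimum over choices of depth at most $H$.

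Every SLN in the sense of [7], including one with tied heights, extends to a triangulation with no longer routes. Hence $\mathrm{OPT}$ is at most the optimum static cost plus $n$.

**Definition 3 (Competitiveness, Consistency and Robustness).** An algorithm is *$c$-competitive* if, on every fixed request sequence, its expected cost is at most $c\cdot\mathrm{OPT}$ plus a term depending only on $n$. It is *$c$-consistent* if this holds when the predictions form an optimal solution, and *$c$-robust* if it holds for all predictions.

In Sections 3 and 4 we assume $n=2^L$. Otherwise, we run the algorithm for the next power of two and contract all nodes from $n$ onward into one. This increases neither cost nor depth. An offline solution extends to the larger node set by fixed links, with depth larger by a constant factor.

## 3 Configurations and Their Networks

WEAVE stores one desired shortcut per node. It lengthens shortcuts through a short list of allowed endpoints, and it resets them when a request conflicts with them. This section turns the shortcuts into a network. Every notion has a mirror image, and we describe only the rightward one.

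### 3.1 Levels and Stops

The *level* $\lambda(z)$ is the largest $j$ with $2^j\mid z$, and $\lambda(0)=L$. Levels are fixed and are unrelated to heights. For inner $z$, let $p(z)=z+2^{\lambda(z)}$ and $q(z)=z-2^{\lambda(z)}$. The *ancestors* of $z$ are $p(z),p(p(z)),\dots,n$. They are the nodes $y>z$ whose level exceeds all levels in $[z,y)$.

The *rank* $r(a,b)$ is the position of the most significant bit in which $\lambda(a)$ and $\lambda(b)$ differ. It lies in $\{1,\dots,s\}$, where $s=\lfloor\log_2L\rfloor+1=O(\log\log n)$. If $\lambda(a)<\lambda(b)<\lambda(c)$, then

$$r(a,b)\ne r(b,c),\qquad r(a,c)=\max\{r(a,b),r(b,c)\}.\tag{1}$$

An ancestor $e$ of $z$ is a *stop* of $z$ if $r(z,e)>r(z,y)$ for every ancestor $y<e$. The first stop is $p(z)$, and there are at most $s$ stops.

**Lemma 1.** *Let $e$ be a stop of $a$.*

*(a) Suppose $y<e$ is an ancestor of $a$, or $y<a<p(y)<e$. Then $e$ is a stop of $y$, and from $e$ onward $a$ and $y$ have the same stops with the same ranks.*

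*(b) If $a<b<e$, then $r(a,e)\le r(b,e)$.*

*Proof.* Let $c$ have the largest level in $[a,e)$. By (1), being a stop means that $c=a$ or $r(a,c)<r(c,e)$. So $r(a,e)=r(c,e)$. In (a), $c$ also has the largest level in $[y,e)$, and $\lambda(a)<\lambda(y)\le\lambda(c)$. Hence the same condition and equality hold for $y$. Later stops depend only on $e$ and this rank. In (b), $\lambda(b)\le\lambda(c)$. ∎

### 3.2 Configurations

**Definition 4 (Configuration).** Every inner node $z$ has a *type*, R or L, and a *target* $e(z)$. The target of an R-node is one of its stops. We require the following invariant and its mirror image for L-nodes.

> **(I)** If $a$ is an R-node, then every ancestor $y<e(a)$ of $a$ is an R-node, and every R-node $x\in[p(a),e(a))$ has $e(x)\le e(a)$.

Initially, every inner node is an R-node with its first stop as target. The invariant allows nodes in $(z,p(z))$ to have targets beyond $e(z)$. For an R-node $z$, we collect these in

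$$B(z)=\{e(x): x\in(z,p(z))\text{ is an R-node and } e(x)>e(z)\}.$$

They are stops of $z$ by Lemma 1(a), so $|B(z)|\le s$. We call $z$ *tied* if $B(z)\neq\emptyset$. Let $E(z)=\max(B(z)\cup\{e(z)\})$. The node $z$ *owns* the *arc* $[z,E(z)]$.

**Lemma 2.** *If $z$ is an R-node, then its ancestors $y<E(z)$ are R-nodes, and every R-node $x\in(z,E(z))$ has $E(x)\le E(z)$. No two arcs cross.*

*Proof.* Choose an R-node $a\in[z,p(z))$ with $e(a)=E(z)$. The ancestors of $z$ are ancestors of $a$, so (I) gives the first claim. The interval $[x,p(x))$ lies in $[z,p(z))$ or in $[p(a),e(a))$, which gives the second. Thus arcs of equal type do not cross.

Take an R-arc $[a,a']$ and an L-arc $[b',b]$. If $a<b'<a'<b$, then each of $a',b'$ has a larger level than the other. If $b'<a<b<a'$, then the node of largest level in $[a,b]$ has both types. Both are impossible. ∎

**Cells and chains.** The arcs cut the polygon into *cells*. The longest side of a cell is $[0,n]$ or an arc, whose owner also owns the cell. Corners not on this side are *lower corners*. We regard an arc of length one as having an empty cell.

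Every inner node is a lower corner of exactly one cell. For an R-node $y$, the side to its right is its own arc, because any L-arc starting at $y$ ends before $p(y)$. No arc has two owners, so the lower corners consist of L-nodes followed by R-nodes. The R-nodes form the cell's *chain* $y_1<\dots<y_f$, with $y_{i+1}=E(y_i)$. The L-nodes form a mirrored chain.

**Bundles.** For a tied R-node $z$, let $w(z)$ be the last lower corner of the cell it owns. Some arc from $(z,p(z))$ ends at $E(z)$. Hence $w(z)$ is an R-node with

$$z<w(z)<p(z),\qquad E(w(z))=E(z).$$

The map $w$ is injective. It partitions the R-nodes into maximal sequences $z_0,\dots,z_k$ with $z_0$ untied and $w(z_j)=z_{j-1}$. Such a sequence is a *bundle*, with *base* $z_0$ and *head* $z_k$. Only the arcs of the base and the head need to be links. This lets us move a whole bundle at constant cost.

### 3.3 The Network

We treat each chain and each bundle as a *list* $y_1,\dots,y_f$ of increasing level. Put $\rho_0=\infty$ and $\rho_i=r(y_i,y_{i+1})$ for $0<i<f$. The *terminal rank* $\rho_f$ is $0$ for a bundle. For a chain it is $r(y_f,\tau)$, where $\tau$ is the owner's target if an R-node owns the cell, and the right end of the cell otherwise.

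For $a<b$, the run $y_a,\dots,y_b$ is a *block* if its *size* $\max(\rho_a,\dots,\rho_{b-1})$ is less than both $\rho_{a-1}$ and $\rho_b$. The node $y_b$ is a *peak* if $\rho_b$ exceeds all later ranks, so $y_f$ is always a peak. The *bridges* of the list join the two ends of each block, and join $y_1$ to each other peak.

**Lemma 3.**

*(a) A node lies in at most one block of each size, and a list has at most $s+1$ peaks.*

*(b) The bridges cut the polygon $y_1,\dots,y_f$ into faces with at most four sides. Together with consecutive pairs, they give a monotone path of $O(s)$ hops from $y_1$ to any $y_j$.*

*(c) A list concatenated from $O(1)$ contiguous pieces of old lists has $O(s)$ new bridges.*

*Proof.* A block of size $k$ is a maximal run with ranks at most $k$, and peaks have decreasing ranks. This gives (a). By (1), every contiguous range of ranks has a unique maximum. So a block splits at its largest rank into two parts, each a smaller block or a single node. Cutting the list after each peak also leaves blocks or single nodes. This gives (b). A block containing no end of a piece is old, which gives (c). ∎

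The *skeleton* consists of the polygon sides, the arcs of all bases and heads, the pairs of consecutive nodes in bundles, and all bridges.

It has no crossings, and its faces have at most six sides. Indeed, the link $[z,w(z)]$ cuts a triangle off the cell of a tied node $z$. The triangles of a bundle form the polygon $z_k,\dots,z_0,E(z_0)$, which the bundle's bridges subdivide. In the rest of a cell, the bridges close off both chains and leave at most six corners.

The *network of a configuration* is its skeleton, with each face triangulated by a fixed rule. We call an insertion into the skeleton one unit of *work*. Faces have bounded size, and deletions exceed insertions by at most $O(n)$. So the total number of new links is $O(\text{work}+n)$.

## 4 The WEAVE Algorithm

### 4.1 Procedures

**Reset and Turn.** Reset$(x)$ sets the target of $x$ to its first stop. Turn$(x)$ changes the type of $x$ and gives it its first stop on the other side. Turning an R-node $x$ is *legal* if $e(x)=p(x)$ and $x$ is not an ancestor of an R-node $a$ with $x<e(a)$. Each node starts in its first *epoch*, and each Reset or Turn of the node starts a new one.

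Consider a request between $u<v$. The pair $(0,n)$ is always a link and needs no action. Otherwise, let $m$ be the node of largest level in $[u,v]$. We describe the procedures for the half $[u,m]$, when $u<m$. The half $[m,v]$ is its mirror image.

**Clear.** Let $P$ consist of $u$ and its ancestors less than $m$. Let $X=\{z\in[u,m): e(z)\notin[u,m]\}$. Reset every node of $X$. Then turn every node of $X$ except the R-nodes in $P$.

Every L-node of $P$ belongs to $X$. So afterwards $P$ consists of R-nodes, and all R-nodes in $[u,m)$ have targets at most $m$. Hence the *trail* $u_0=u$, $u_{j+1}=E(u_j)$ reaches $m$, where we end it. By Lemma 2, no R-arc starting at or after $u$ passes over a trail node.

**Untie.** The trail edge $[u_j,u_{j+1}]$ is *blocked* if $u_j$ is not the head of its bundle. The head $y$ then satisfies

$$y<u\le u_j<p(y)\le e(y)<E(y)=u_{j+1}.$$

For each blocked edge, set $e(y):=E(y)$. This changes no arc.

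**Lift.** An R-node $a$ is *covering* if $a\le u<e(a)$, and a *pivot* if $a\le u<p(a)$. For covering $a$, let $\pi(a)$ be the node of largest level in $[a,u]$. By (I), $\pi(a)$ is a pivot and $e(\pi(a))\le e(a)$. Let $\hat e(a)$ be the first trail node at or after $e(a)$, or $\infty$ if there is none. For a pivot $y$, put

$$c(y)=\min\bigl(\{m\}\cup\{\hat e(z): z<y\text{ is a pivot}\}\bigr).$$

A covering node $a$ is *eligible* if $\hat e(a)<c(\pi(a))$. The values of $\hat e$ on eligible nodes are the *hubs* $h_1<\dots<h_k$, and we put $h_0=u$ and $h_{k+1}=m$. The *group* $G_i$ consists of the eligible nodes with $\hat e(a)=h_i$.

**Lemma 4.**

*(a) If $a$ is covering and $e(a)<\hat e(a)<\infty$, then $a$ is a pivot and $\hat e(a)\in B(a)$.*

*(b) All members of $G_i$ have the same pivot $y_i=\pi(a)$. The hub $h_i$ is a stop of $y_i$ and of every member, with a common rank $\kappa_i$.*

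*(c) Every pivot $z<y_i$ has $\hat e(z)\ge h_{i+1}$. Every covering $a\le y_i$ with $h_i\le\hat e(a)<h_{i+1}$ belongs to $G_i$.*

*Proof.* (a) Let $u_j<e(a)<E(u_j)$. By (I), $u_j\notin[p(a),e(a))$. So $u\le u_j<p(a)$, and both claims follow.

(b) If $a,a'$ are eligible and $\pi(a)<\pi(a')$, then $\hat e(a')<c(\pi(a'))\le\hat e(\pi(a))\le\hat e(a)$. So a group has one pivot. The rest follows from (a) and Lemma 1(a).

(c) If $c(y_i)<m$, the leftmost pivot attaining this minimum is eligible. So $c(y_i)$ is a hub or $m$, and hence $c(y_i)\ge h_{i+1}$. This proves the first claim. It also forces $\pi(a)=y_i$ in the second, so $a$ is eligible. ∎

Let $M_i=r(h_i,h_{i+1})$ and $\gamma_i=\max\{0,M_i-\kappa_i\}$. If $\gamma_i>0$, let $g_i$ be the right end of the trail edge of rank $M_i$ between $h_i$ and $h_{i+1}$. By (1), $g_i$ is a stop of rank $M_i$ for $y_i$ and for every member of $G_i$.

The procedure considers $i=k,\dots,1$ in this order. If $\gamma_i>0$, then with probability $1/|G_i|$ it *lifts* $G_i$, setting the targets of all its members to $g_i$.

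Lemma 4 remains true for $G_i$ until its turn. Untie changes no value of $\hat e$, and earlier lifts only raise values that are at least $h_{i+1}$. The trail changes only if $u$ is lifted, and $u$ can belong only to $G_1$.

**Algorithm 1 (WEAVE).** On each request, run Clear on both halves. Adopt the network of the resulting configuration and route the request. Then run Untie and Lift on each half.

In the last step, one half depends on and changes only R-nodes, and the other only L-nodes. So the halves do not interfere.

**Lemma 5.** *Every operation preserves (I). Within an epoch of $z$, the rank $r(z,e(z))$ never decreases and $|B(z)|$ never increases.*

*Proof.* The claim on ranks is immediate. A Reset or a legal Turn preserves (I) and adds nothing to another node's set $B$.

The turns in Clear are legal. If $z\in X\setminus P$ is an R-node, then $q(z)\ge u$. Any R-node $a$ with ancestor $z<e(a)$ lies in $(q(z),z)$ and has $e(a)\ge e(z)>m$. So $a\in X$, and it is reset before $z$ is turned. If $z\in X$ is an L-node, the corresponding nodes $a$ lie in $(z,p(z))$ and have $e(a)\le e(z)<u$. They are reset too.

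Untie gives $y$ a target already held by a node of $(y,p(y))$. It preserves (I) by Lemma 2, and because $y\in[p(a),e(a))$ implies $[y,p(y))\subseteq[p(a),e(a))$. It adds nothing to any set $B$.

Now lift $G_i$, and write $y,h,g$ for $y_i,h_i,g_i$. We first check (I).

- Let $a$ be a member. The ancestors that it newly passes lie in $P$. R-nodes in $[u,g)$ have targets at most $g$, since $g$ is on the trail. So do R-nodes in $[p(a),u)$, by the old invariant.
- Let $z$ be a non-member R-node with a member in $[p(z),e(z))$. Then $z<y$ is covering, is not a pivot, and has $\hat e(z)\ge h$. Lemma 4 gives $e(z)\ge g$.

Finally, suppose $(z,p(z))$ contains a member. If $z$ is a pivot, then $z<y$, and Lemma 4 shows that $e(z)\ge g$ or already $g\in B(z)$. Otherwise $q(y)<z<p(z)\le y$, and all targets $h$ in $[z,p(z))$ move to $g$ together. If $e(z)<h$, the value $g$ replaces $h$ in $B(z)$. If $e(z)\ge h$, then $e(z)\ge g$ after the lift. In no case does $|B(z)|$ grow. ∎

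Let $K$ be the total number of epochs. By Lemma 5, within all epochs together,

$$\text{ranks rise by at most } sK,\quad \text{the sizes } |B(z)| \text{ fall by at most } sK,\quad \text{nodes become untied at most } K\text{ times.}\tag{2}$$

In particular, there are at most $K$ blocked edges in total. We next bound $K$ by the offline cost, and then bound WEAVE's cost in terms of $K$.

### 4.2 Number of Epochs

**Lemma 6.** *For every offline solution of cost $C$, we have $\mathbb E[K]=O(C+n)$.*

*Proof.* Heights and routes in this proof refer to the offline network. A node $z$ *prefers* R if $\mathrm{top}((q(z),p(z)))\le z$, and L otherwise. If it prefers R, its *guard* is $\mathrm{top}([z,p(z)))$, and its *limit* $\ell(z)\ge p(z)$ is the guard's nearest higher node on the right. For L we use the mirror image.

A node $b$ is the guard of at most two nodes. Indeed, if it guards $z\ne b$, then $(q(z),p(z))$ is the smallest open dyadic interval around $b$ in which $b$ is not highest.

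Put $\varphi(z)=1$ if $z$ does not have its preferred type. Otherwise put $\varphi(z)=2$ if its target lies beyond its limit, and $\varphi(z)=0$ if not. Let $\Phi=\sum_z\varphi(z)\le 2n$.

*Offline changes.* By (F3), these amount to at most $2C$ flips. A flip with middle corners $b,c$ can change the preference only of the node of largest level in $[b,c]$. Any other node whose guard or limit changes had guard $b$ or $c$. So a flip raises $\Phi$ by at most $10$.

*Untie and Lift.* These raise $\varphi(a)$ only if $a$ prefers R and $e_{\rm old}(a)\le\ell(a)<e_{\rm new}(a)$. The node $\ell(a)$ is higher than all of $[a,\ell(a))$, and $a\le u<\ell(a)<m$. By (F2), it lies on the offline route.

For Untie, $\ell(a)$ lies inside the blocked edge, and one node is changed per edge. For $G_i$, it lies in $(h_{i-1},h_{i+1})$, and at most one node is lifted in expectation. So each route node accounts for an expected increase of at most $6$.

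*Clear.* We show that each $z\in X$ either lowers $\varphi(z)$ or can be charged to a route node. Its target ends as a first stop, so its new potential is at most $1$.

- Let $z\in P$ prefer L. Then $\mathrm{top}((q(z),p(z)))$ lies in $[z,p(z))$. It is on the route because $q(z)<u$, and we charge it. The intervals $[z,p(z))$ for $z\in P$ are disjoint. This argument allows the top to equal $z$, as the mirrored half requires.
- Let $\varphi(z)=0$. The target of $z$ is outside $[u,v]$, since an ancestor beyond $m$ is also beyond $v$. So its limit is outside $[u,v]$, while its guard is inside. The guard is therefore on the route, and we charge it.
- In all other cases $\varphi(z)$ drops. A node of $P$ ends at $0$. Any other node is turned, and goes from $2$ to $1$ or from $1$ to $0$.

Each route node is charged at most three times per request. Summing the changes of $\Phi$, the expected total size of the sets $X$ is $O(C+n)$. Each element of such a set starts at most two epochs. ∎

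### 4.3 Reconfiguration Cost

**Lemma 7.** *The total work is $O(sK)$.*

*Proof.* We amortize with the potential

$$\Psi=(\text{number of peaks in all bundles})+2\sum_{z\text{ tied}}r(w(z),e(z)).$$

It is nonnegative and initially $n-1\le K$.

**Local changes.** Suppose an operation changes one node and no arc other than that node's own. Removing the old arc merges two cells, and inserting the new arc splits one. So $O(1)$ chains and $O(1)$ values of $w$ change, and each new list consists of $O(1)$ old pieces. By Lemma 3, the amortized work is $O(s)$. This covers Turn, Untie, and every Reset that changes no arc.

**Other resets.** Suppose Reset$(x)$ shortens the arc $[x,E]$. Then $x$ was untied. The arc of $z$ changes exactly when it ends at $E$ and $x$ was the only node of $[z,p(z))$ with target $E$. If this holds for $z\ne x$, it holds for $w(z)$. So the changed arcs belong to an initial part $x=z_0,\dots,z_d$ of a bundle. Each $B(z_j)$ with $j\ge1$ loses the element $E$.

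Let the new ends be $E_0\le\dots\le E_d<E$. They are ancestors of $x$, and since the new arcs do not cross, they lie on the chain of the old cell of $x$. For $j\geq1$, the cell of $z_j$ receives the piece of that chain in $[E_{j-1},E_j)$, appended after $z_{j-1}$. The cell just outside $z_d$ receives the piece in $[E_d,E)$. That cell, the cell of $x$, and the remainder of the bundle cost $O(s)$ by Lemma 3.

We insert $z_0,\dots,z_d$ into their new bundles in this order. Each either starts a bundle or is appended to a head. Appending a node creates one peak and $O(1)$ links, plus at most one block for each peak it destroys. Its amortized work is $O(1)$.

Put $r_j=r(z_j,E_j)$. We claim that if $z_j$ stays tied, for $j\geq1$, its chain costs at most $r_j-r_{j-1}+O(1)$ amortized.

Let $w'$ be the new $w(z_j)$. Lemma 1(a) gives $r_j=r(w',E_j)$. If the piece is empty, the chain is unchanged and $r_j=r_{j-1}$. Otherwise, let $A=r(z_{j-1},e(z_j))$ and $A'=r(w',e(z_j))$ be the old and new terminal ranks. The junction before the piece has rank $r_{j-1}$. By (1), $A'\le r_j$, and all ranks from the junction onward are at most $A$.

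Blocks before the junction are old. So are blocks inside the piece, because neither of its boundary ranks has grown: use Lemma 1(b) on the left and $A'\le r_j$ on the right. Blocks across the junction have distinct sizes in $[r_{j-1},A)$. New peaks have distinct ranks in $[A',A]$. The amortized work is therefore at most

$$(A-r_{j-1})+(A-A'+1)-2(A-A')\le r_j-r_{j-1}+1,$$

as claimed.

If $z_j$ becomes untied, its chain costs $O(s)$, which is also $r_j-r_{j-1}+O(s)$. The differences telescope. So the Reset costs $O(s+d)$, plus $O(s)$ for each node that becomes untied.

**Lifts.** Drop the index $i$. We allow $O(s)$ for each node that becomes untied, which pays for splitting its bundle. We also allow $O(s)$ if the trail edge entering $g$ was blocked after Clear. This edge cannot have become blocked since then: no node has become tied, and only arcs that already contained the edge were extended.

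First consider a member $a$ whose cell keeps its lower corners, with last chain node $w$ and old target $e$. Its terminal rank rises from $r(w,e)\ge r(a,e)$ to $\max\{r(w,e),r(a,g)\}$, by Lemma 1. Each unit of increase creates at most one block and adds at most $2$ to $\Psi$. The amortized work is thus proportional to the rise of $r(a,e(a))$.

Next consider the arcs. By Lemma 4, the arcs of pivots $z<y$ already reach $g$. So only arcs owned in $(q(y),y]$ can change. If $y$ is a member with $E(y)>h$, then by (I) it is the only member. In that case either no arc changes, or we have a local change that unties $y$.

In every other case, Lemma 4 shows that each changed arc moves its end from $h$ to $g$. By Lemma 1(a), its rank moves from $\kappa$ to $\kappa+\gamma$. Each bundle that moves needs two new links, and its base is a member.

Suppose some arc changes, and let $a^-\le a^+$ own the outermost and innermost changed arcs. Arcs cross neither before nor after the lift. So every arc that ended at $h$ and starts left of $a^+$ changes too. The only change of lower corners is that the piece $[h,g)$ of the chain containing $a^-$ moves to the end of the chain in the cell of $a^+$. If $a^+$ was tied or the edge entering $g$ is blocked, our allowance pays for this by Lemma 3.

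Otherwise, the piece was entered with rank $\kappa$ and left with rank $\kappa+\gamma$, and all ranks inside it are less than $\kappa+\gamma$.

- In the outer chain, $a^-$ is now followed by rank $\kappa+\gamma$. Every new block ends at $a^-$ and has size in $[\kappa,\kappa+\gamma)$. Only $a^-$ can be a new peak.
- In the inner chain, the piece is entered with the old terminal rank, which is at least $\kappa$ by Lemma 1(b), or with rank $\infty$. It is left with rank $\kappa+\gamma$. Every new block contains $h$ and has size in $[\kappa,\kappa+\gamma)$. Only the last node is a new peak.

This is $O(\gamma)$ work, and no value of $w$ changes. It is paid by the rise of $r(a^+,e(a^+))$.

Summing all these costs with (2) gives $O(sK)$. ∎

### 4.4 Routing Path Length

**Lemma 8.** *If the trail has $\beta$ blocked edges, the adopted network has an increasing path from $u$ to $m$ of length $O\bigl(s(1+\beta)+\sum_i\gamma_i\bigr)$.*

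*Proof.* An unblocked trail edge is a link. A blocked edge can be traversed in $O(s)$ hops, through the bundle to its base and then along the base's arc.

The *span* of a trail edge is the maximal subpath in which that edge has the largest rank. This rank is the span's *size*. The whole trail is a span, and deleting the edge from its span leaves two parts, each a span or a single node. If the ends of a span are linked, we use that link. Otherwise we recurse. The resulting path has length $O(1+U+s\beta)$, where $U$ counts the unlinked spans.

A node lies in at most one span of each size. So we may ignore the $O(s(1+\beta))$ spans that contain $u$, $m$, or the left end of a blocked edge.

*Claim: every remaining unlinked span of size $\rho$ contains a hub $h_i$ with $\kappa_i\le\rho$.*

Let the span be $u_a,\dots,u_b$. We first find an R-arc $[z,u_j]$ of rank at most $\rho$ with $a\le j\le b$ and $z<u_{j-1}$. Suppose there is none. By Lemma 1(b), each edge of the span is then the longest arc with its right end, so the span is a run in one chain. This run is entered with rank greater than $\rho$. It is left with the rank of the next trail edge, since that edge is unblocked, and this rank also exceeds $\rho$. So the run is a block and its ends are linked, a contradiction.

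The arc passes over $u_{j-1}$, so $z<u$. By Lemma 2, the node $y$ of largest level in $[z,u]$ is a pivot with $\hat e(y)\le u_j<m$. Among the pivots at most $y$, let $y'$ be the leftmost one minimizing $\hat e$. It is eligible, so $\hat e(y')$ is a hub $h_i\le u_j$. We have $\lambda(z)\le\lambda(y')<\lambda(h_i)\le\lambda(u_j)$. By (1), $\kappa_i$ and all trail ranks between $h_i$ and $u_j$ are at most $r(z,u_j)\le\rho$. This proves the claim.

We now count the remaining unlinked spans by their defining edges. Those with an edge before $h_1$ or after $h_k$ contain that hub, so there are at most $2s$ of them.

By Lemma 1(b), the trail edge entering a hub $h_j$ has rank at least $\kappa_j$. Consider a span whose edge lies between $h_i$ and $h_{i+1}$, with $1\le i<k$. Its size is at most $M_i$. By the claim, it either contains $h_i$ and has size at least $\kappa_i$, or contains $h_{i+1}$ and has size at least $\kappa_{i+1}$. The number of such spans is at most

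$$(\gamma_i+1)+(M_i-\kappa_{i+1}+1)\le D_i+2,\qquad\text{where } D_i=2\gamma_i+\kappa_i-\kappa_{i+1}.$$

We have $\kappa_{i+1}\le M_i$, and $M_i\ne\kappa_i$ by (1). Hence $D_i\ge1$, and the count is at most $3D_i$. Summing over $i$ gives at most $6\sum_i\gamma_i+3s$. ∎

### 4.5 Competitive Ratio

**Theorem 1.** *On every fixed request sequence, WEAVE has expected cost $O(\log\log n)\cdot(\mathrm{OPT}+n)$.*

*Proof.* Let $T\le\mathrm{OPT}$ be the number of requests. A lift of $G_i$ has probability $1/|G_i|$ and raises $|G_i|$ ranks by at least $\gamma_i$ each. By (2), the expected sum of all $\gamma_i$ over all requests is at most $s\,\mathbb E[K]$. By (F2) and Lemma 8, the expected routing cost is $O(s(T+\mathbb E[K]))$. By Lemma 7, the number of new links is $O(sK+n)$. Lemma 6 completes the proof. ∎

**Algorithm 2 (WEAVE$_H$).** Run WEAVE. After each request, while some $g$ has more than $6H$ R-nodes $a$ with $p(a)\le g<e(a)$, reset all these nodes and then turn them. Do the same for L-nodes.

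**Theorem 2.** *For $H\ge\log_2n$, WEAVE$_H$ adopts only networks of depth and degree $O(H\log n\log\log n)$. On every fixed request sequence, its expected cost is $O(\log\log n)\cdot(\mathrm{OPT}_H+n)$.*

*Proof.* Let $Y$ be one of the sets being reset. If $a\in Y$ is an ancestor of an R-node $a'$ with $a<e(a')$, then $a'\in Y$ by (I). So the turns are legal. The loop ends because it only moves targets to first stops. Lemmas 5, 7 and 8 apply unchanged.

Consider Lemma 6 for an offline solution of depth at most $H$. If $a\in Y$ has $\varphi(a)=0$, the offline link from its guard to its limit contains $[g,g+1]$. So there are at most $2H$ such nodes. Each of them raises $\Phi$ by one, and every other node of $Y$ lowers it by one. The net drop is at least $|Y|-4H\ge|Y|/3$, which pays for the new epochs. The cost bound follows as in Theorem 1.

For the depth, fix $g$. Clear creates no new node with $p(a)\le g<e(a)$, so an adopted configuration has at most $6H$ of them. If the arc of an R-node $z$ contains $[g,g+1]$, then $[z,p(z))$ contains $g$ or one of these nodes. Each node lies in at most $L$ such intervals. So $O(HL)$ arcs contain $[g,g+1]$, and by Lemma 3 each corresponding cell or bundle contributes $O(s)$ links over it. ∎

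## 5 Learning-Augmented Networks

We first show that self-adjustment alone cannot achieve a constant ratio. We use the following theorem of Chazelle and Rosenberg [5], specialized to equally many variables and intervals. Here $\alpha(R)=\alpha(R,R)$.

> For every sufficiently large $R$, there is a family $Q$ of $R$ intervals of $\{1,\dots,R\}$ such that computing all sums $\sum_{j\in J}x_j$, for $J\in Q$, in the free commutative semigroup on $x_1,\dots,x_R$ takes $\Omega(R\,\alpha(R))$ additions.

Our requests converge on a hidden node. An offline solution uses this node as a hub, while an online algorithm must in effect compute these sums.

**Theorem 3.** *Every randomized online algorithm without predictions has competitive ratio $\Omega(\alpha(n))$. This holds even against $\mathrm{OPT}_H$ for some $H=O(\log n)$.*

*Proof.* Let $R=\lfloor\log_4n\rfloor$, so that $\alpha(R)=\Theta(\alpha(n))$. The input consists of independent phases. In a phase, let $I_0=[a_0,b_0]=[0,4^R]$. For $t=1,\dots,R$, let $I_t=[a_t,b_t]$ be the second or the fourth quarter of $I_{t-1}$, chosen uniformly. In *stage* $t$, we request $(a_i,b_t)$ for every interval $\{i+1,\dots,t\}\in Q$.

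*Offline cost.* Order the heights of the inner nodes by level, which gives depth $O(\log n)$. For the duration of the phase, raise $x=a_R$ above all other inner nodes. Raising and lowering $x$ change $O(\log n)$ links. The node $x$ is linked to every $a_i$ with $i<R$ and to every $b_t$, so each request takes at most two hops. The phase costs $O(R)$.

*Online cost.* Let $\mu_t(z)$ be the number of indices $j\in\{1,\dots,t\}$ with $a_j\le z$. During stage $t$, a link $[z,z']$ with $z'\le b_t$ *represents* the set $\{\mu_t(z)+1,\dots,\mu_t(z')\}$. Let $\mathcal S$ be the family of nonempty sets represented at some moment of the phase.

Every set in $\mathcal S$ with at least two elements is the disjoint union of two smaller ones. To see this, take a shortest link representing it at that moment, and split the link along the triangle below it. So $|\mathcal S|$ additions compute all sums indexed by $\mathcal S$. The route for $(a_i,b_t)$ partitions $\{i+1,\dots,t\}$ into represented sets. Therefore

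$$|\mathcal S|+(\text{number of hops in the phase})=\Omega(R\,\alpha(R)).\tag{3}$$

Let $k_t$ be the number of links created in stage $t$. Let $c_t$ be the number of distinct represented sets with maximum $t$ at the start of stage $t$. Every other nonempty set represented at that moment was represented in the previous stage. Hence $|\mathcal S|\le\sum_t(k_t+c_t)$.

At the end of stage $t$, call $\mu_t(z)$ the *class* of $z$. At most $c_t+k_t$ classes $i<t$ have a link into $I_t$. At most one of them has links into both candidates for $I_{t+1}$. Indeed, if $i<i'$ both did, the link from class $i$ into the second quarter would cross the link from class $i'$ into the fourth.

The choice of $I_{t+1}$ is independent of the current network. Adding one for class $t$, we get

$$\mathbb E[c_{t+1}]\le\tfrac12\bigl(\mathbb E[c_t]+\mathbb E[k_t]+1\bigr)+1.$$

Since $c_1\le1$, it follows that $\sum_t\mathbb E[c_t]\le\sum_t\mathbb E[k_t]+3R$. So the expected left side of (3) is at most twice the expected online cost plus $3R$.

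Each phase thus costs $\Omega(R\,\alpha(R))$ in expectation, whatever network it starts from. Enough phases outweigh any additive term, and averaging yields a fixed request sequence. ∎

Supplying the same prediction at every step shows that no algorithm is $o(\alpha(n))$-robust either. For the upper bound we use the standard doubling combination [2, 10].

**Algorithm 3 (Learning-Augmented WEAVE).** Simulate both WEAVE and the algorithm that adopts every predicted network. In round $i=0,1,2,\dots$, copy the former if $i$ is odd and the latter if $i$ is even. End the round just before the total cost of the copied algorithm would exceed $2^in$.

**Theorem 4.** *Algorithm 3 is $O(1)$-consistent and $O(\log\log n)$-robust, with additive terms $O(n)$ and $O(n\log\log n)$, respectively.*

*Proof.* A switch creates fewer than $n$ links, so round $i$ costs at most $2^{i+1}n$. If the last round is $j$, the total is at most $2^{j+2}n$. If $j\ge2$, both simulated algorithms have cost more than $2^{j-2}n$. So the total is at most $16$ times the smaller of their costs, plus $8n$. With optimal predictions, the second algorithm pays $\mathrm{OPT}$. Theorem 1 gives robustness. ∎

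## 6 Related Work

**Self-adjusting networks.** Avin, Salem and Schmid [3] prove working-set theorems for self-adjusting skip list networks, which is the work closest to our model. SplayNet [14] and its $k$-ary extension [9] route along the edges of a search tree and satisfy entropy bounds. These results do not give a sublogarithmic ratio against the offline optimum considered here. Bose, Douïeb and Langerman [4] prove dynamic optimality for single-source searches in a restricted class of skip lists.

**Dynamic optimality.** Tango trees [8] are $O(\log\log n)$-competitive for search. The same bound was recently shown for Greedy [11], and nearly the same for splay trees [6]. Our node types play the role of Tango's preferred children, and the guards in Lemma 6 adapt the argument behind Wilber's first bound [8, 16]. Stops and bridges are hierarchical shortcuts in the spirit of Yao [17] and of Alon and Schieber [1], and lifting with probability $1/|G_i|$ is the usual randomized rent-or-buy rule. Dynamic optimality also fails for tournament heaps [13], by counting arguments that rely on their keys being unordered. The inverse Ackermann growth in Theorem 3 comes from [5]; our contribution there is the reduction.

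**Learning-augmented algorithms.** Consistency and robustness follow Lykouris and Vassilvitskii [12]. Continuous heights, and heights as predictions for pairwise demand, are taken from Dallot et al. [7]. Their algorithm is distributed and has no additive term, while ours has a stronger benchmark and an exponentially smaller robustness factor. We leave open whether a distributed protocol can achieve our bounds when its coordination messages are also charged.
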